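# Orbit Separating Roto-Scale-Translation CNNs with Few Low-Frequency Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roto-scale-translation equivariant CNNs ($\mathcal{RST}$-CNNs) discard information in two ways. Their filters are truncated to the $K$ lowest Fourier–Bessel modes, and their last layer is max-pooled over all positions, orientations and scales. We determine how small $K$ can be if the pooled features are still to identify every image up to an $\mathcal{RST}$ transformation. For a single convolutional layer the answer is exactly six: max-pooled responses to filters from one fixed six-dimensional space determine every continuous or pixelated gray-scale image, at any resolution. With five modes, one bright corner pixel can hide an entire picture. For images that are positive on a convex frame, the threshold drops to exactly four if pointwise layers precede the pooling, and to exactly three for two or more convolutional layers. The proofs show that pooling can be forced to select scales at which the image is nearly a point mass, and that the deviation from a point mass determines all of its moments.

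## 1 Introduction

An invariant representation should forget the pose of an object and nothing else. In group-equivariant CNNs [8], the first requirement is met by pooling over the group. The second is harder to guarantee, because pooling records how strongly a pattern occurs but not where it occurs relative to other patterns.

Gao, Lin and Zhu [10] constructed CNNs that are jointly equivariant to rotation, scaling and translation. To promote robustness to deformation, they expand every filter in a few low-frequency Fourier–Bessel (FB) modes, for instance $K=5$ or $K=10$. They obtain invariance by max-pooling over the whole group. Such a network sees each patch through only $K$ numbers and eventually forgets where the patch was.

However, an image has infinitely many degrees of freedom. One would expect $K$ to have to grow with the resolution, so that truncation would make some distinct images indistinguishable. This raises a question: *how many modes does an $\mathcal{RST}$-CNN need in order to tell all inequivalent images apart?*

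We show that the number is an absolute constant, and we find it in three settings:

1. One convolutional layer followed by pooling separates all orbits if and only if $K\ge6$ (Theorem 1).
2. The unordered set of first-layer responses determines a framed image if and only if $K\ge4$, the dimension of the group (Theorem 2).
3. At each depth $L\ge2$, networks without inter-rotation or inter-scale mixing separate all orbits of framed images if and only if $K\ge3$ (Theorem 3).

No genericity assumption is made on the images.

## 2 Related Works

**Equivariant CNNs with decomposed filters.** Truncated filter expansions were used for ordinary CNNs in [18], for rotations in [7], for scalings in [22], and for the joint group in [10]. A recent similarity-covariant architecture built on Gaussian derivatives is given in [17]. These works study equivariance, stability and empirical accuracy. Universal approximation theorems for planar convolutional networks [21] do not keep both the depth and the filter space fixed.

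**Max filtering.** Cahill, Iverson, Mixon and Packer [5] introduced the maximal correlation with a template as a general invariant. Building on [9], they showed that $2d$ generic templates separate the orbits of a finite group on $\mathbb R^d$. Distributions of template responses were used earlier in [2]. In these separation results the templates range over the whole signal space. Ours lie in a six-dimensional space, while the signals form an infinite-dimensional class.

**Signatures and scale-space fingerprints.** Describing an object by an unordered set of local measurements is the idea behind differential signatures [6] and bag-of-features networks [4]. Signatures can fail to determine even a smooth closed curve [16]. Allen and Kon [1] recover signals from the zeros of their wavelet transforms by a moment expansion at coarse scales, and we use the same kind of expansion. Their data retain position and scale. In our problem these are lost, together with the orientation.

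We are not aware of an earlier result showing that max filtering with a fixed finite-dimensional template space determines arbitrary images, or of any sharp threshold for the truncation.

## 3 Truncated $\mathcal{RST}$-CNNs

### 3.1 Preliminaries

**Images.** We identify $\mathbb R^2$ with $\mathbb C$ and write $D$ for the open unit disk. An *image* is a bounded, compactly supported, measurable function $x:\mathbb C\to[0,\infty)$ with $\int x>0$. We write $x\sim y$ if $y(az+b)=x(z)$ a.e. for some $a\in\mathbb C\setminus\{0\}$ and $b\in\mathbb C$. We use two regularity conditions.

**(A1):** For each $c>0$ there is $c'>0$ such that $\int_{B(z,\delta)}x\ge c'\delta^2$ for all $\delta\le1$ and a.e. $z$ with $x(z)\ge c$.

**(A2):** The image is bounded below by a positive constant on a convex body and vanishes outside it.

Let $\mathcal X$ be the class of images satisfying (A1). It contains all continuous images and all images that are constant on the cells of a pixel grid. Let $\mathcal P\subset\mathcal X$ be the class satisfying (A2), whose members we call *framed*. A zero-padded photograph with positive pixel values is framed.

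**Fourier–Bessel modes.** Let $k_0\approx2.405$, $k_1\approx3.832$ and $k_2\approx5.136$ be the first positive zeros of $J_0,J_1,J_2$, and let $k_*\approx5.520$ be the second zero of $J_0$. On $D$, put
$$\psi_m(re^{i\phi})=f_m(r)e^{im\phi}\quad(m=0,1,2),\qquad \psi_*(re^{i\phi})=J_0(k_*r),$$
where $f_m$ is the positive multiple of $J_m(k_mr)$ with $f_m'(1)=-1$. Set $\psi_{-m}=\bar\psi_m$. The first six real Dirichlet eigenfunctions of $D$ are
$$\psi_0,\ \operatorname{Re}\psi_1,\ \operatorname{Im}\psi_1,\ \operatorname{Re}\psi_2,\ \operatorname{Im}\psi_2,\ \psi_*.$$
Let $V_K$ be the span of the first $K$ eigenfunctions, extended by zero. For $K=2,4$, another choice within an eigenspace only rotates $V_K$.

### 3.2 Invariant Architecture

A *pose* is a pair $(v,w)\in\mathbb C\times(\mathbb C\setminus\{0\})$. Position $u$, angle $\theta$ and scale $\alpha$ in [10] correspond to $w=2^{-\alpha}e^{-i\theta}$ and $v=-wu$. With $x_{v,w}(\xi)=x((\xi-v)/w)$, the response to a filter $W$ is
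$$\langle x_{v,w},W\rangle=\int_Dx_{v,w}W=|w|^2\int x(z)\,W(v+wz)\,dz .$$
In these coordinates, the network of [10] without inter-rotation or inter-scale mixing ($L_\theta=L_\alpha=1$ there) is
$$x^{(1)}_\lambda(v,w)=\sigma\big(\langle x_{v,w},W^{(1)}_\lambda\rangle+b^{(1)}_\lambda\big),\qquad x^{(l)}_\lambda(\cdot,w)=\sigma\Big(\sum_{\lambda'}x^{(l-1)}_{\lambda'}(\cdot,w)*W^{(l)}_{\lambda',\lambda}+b^{(l)}_\lambda\Big).$$
Here $\sigma$ is the ReLU and $W^{(1)}_\lambda\in V_K$. The filters of layer $l\ge2$ are elements of $V_K$ dilated by a prescribed, arbitrary radius. The outputs are the invariants $\sup_{v,w}x^{(L)}_\lambda(v,w)$.

Let $\mathcal N_{L,K}$ be the family of these networks, with arbitrary finite widths. A family is *complete* on a class of images if any two images in the class with the same outputs under all its networks satisfy $x\sim y$.

Let $F^x(v,w)\in\mathbb R^K$ list the responses to the first $K$ modes. We write $F_0,F_1,F_2,F_*$ for the responses to $\psi_0,\psi_1,\psi_2,\psi_*$. The *response set* $S_K(x)$ is the closure of the range of $F^x$. It is compact, and its support function is
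$$h_x(W)=\sup_{v,w}\,\langle x_{v,w},W\rangle,\qquad W\in V_K .$$

## 4 Completeness under Filter Truncation

### 4.1 One Convolutional Layer

The outputs of $\mathcal N_{1,K}$ are the numbers $\sigma(h_x(W)+b)$. They carry the same information as the convex hull of $S_K(x)$.

**Theorem 1.** *$\mathcal N_{1,K}$ is complete on $\mathcal X$ if and only if $K\ge6$, and the same holds on $\mathcal P$. More precisely:*

*(a) If $x,y\in\mathcal X$ and $h_x=h_y$ on $V_6$, then $x\sim y$.*

*(b) Let $\Omega=[0,1]^2$ and let $U$ be a compact subset of its interior. If $A$ is large enough and $\Sigma=[0,A^{-1/2}]^2$, then all the images*
$$x=\mathbf 1_\Omega+A\mathbf 1_\Sigma+u,\qquad 0\le u\le\mathbf 1_U,$$
*have the same $h_x$ on $V_5$.*

Thus a convex set in $\mathbb R^6$ encodes the whole image, whereas its projection to $\mathbb R^5$ can be independent of the picture $u$.

Suppose next that pointwise ($1\times1$) layers are inserted before the pooling. The outputs become $\max_{S_K(x)}\varphi$, where $\varphi$ ranges over a dense set of continuous functions [15]. They carry the same information as $S_K(x)$ itself.

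**Theorem 2.** *The set $S_K(x)$ determines $x\in\mathcal P$ up to $\sim$ if and only if $K\ge4$.*

### 4.2 Deep Networks

**Theorem 3.** *Let $L\ge2$. Then $\mathcal N_{L,K}$ is complete on $\mathcal P$ if and only if $K\ge3$. For $K\ge6$ it is complete on $\mathcal X$.*

**Corollary 1.** *In each complete case above, let $\mathcal C$ be a subset of the image class that is compact in $L^\infty$. Every continuous function on $\mathcal C$ that is constant on $\sim$-classes is a uniform limit of the corresponding networks followed by two fully connected layers.*

*Proof.* The outputs are continuous on $\mathcal C$ and separate its $\sim$-classes. By Stone–Weierstrass, polynomials in finitely many outputs are dense. Finitely many networks can be run in parallel, and a polynomial can be approximated using one hidden layer [15]. ∎

**Remark 1.** The scale channel is essential. If pooling is restricted to $|w|=1$, the receptive field is bounded. Two small marks far apart in a large uniform frame can then be moved independently without changing any output, for any fixed $K$ and $L$.

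**Remark 2.** The ReLU is positively homogeneous, so a separating network can be rescaled to meet any positive bound on its filter norms. Allowing inter-rotation or inter-scale mixing only enlarges the family, so the completeness statements persist.

**Remark 3.** These are uniqueness results for the continuous model with all scales present. We do not bound the width needed in Corollary 1 or the stability of the reconstruction.

## 5 Coarse-Scale Analysis

We now state the two propositions behind Theorems 1 and 2. All proofs are in the Appendix.

Every image is equivalent to a *normalized* one, with $\int x=1$ and $\int zx=0$. We omit the usual factors $\frac12$ and write $\partial=\partial_1-i\partial_2$ and $\bar\partial=\partial_1+i\partial_2$, so that $\partial\bar\partial=\Delta$. The moments of order $a+b$ are
$$\mu^x_{ab}=\frac1{2^{a+b}a!\,b!}\int z^a\bar z^b\,x(z)\,dz .$$
They determine $x$, by the Weierstrass theorem.

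For $p\in D$, let $\Xi_p$ be $\psi_2$ minus the linear combination of $\psi_0,\psi_1,\psi_{-1}$ that has the same value and gradient at $p$. This combination is unique by Lemma 1 below. Define the real function $\Xi^*_p$ from $\psi_*$ in the same way, and put
$$N_{ab}(p)=(\partial^a\bar\partial^b\Xi_p)(p),\qquad N^*_{ab}(p)=(\partial^a\bar\partial^b\Xi^*_p)(p).$$

**Proposition 1.** *Let $x$ be a normalized image. Near each point of $D\times\{0\}$ there is a real-analytic change of variables $(v,w)\mapsto(p,\omega)$, equal to the identity on $w=0$, such that*
$$(F_0,F_1,F_2,F_*)=|\omega|^2\big(\psi_0(p),\ \psi_1(p),\ \psi_2(p)+E^x(p,\omega),\ \psi_*(p)+E^x_*(p,\omega)\big).\tag{1}$$

*(a) $E^x(e^{i\gamma}p,e^{i\gamma}\omega)=e^{2i\gamma}E^x(p,\omega)$. Rotating $x$ by $\beta$ replaces $\omega$ by $e^{i\beta}\omega$ in $E^x$ and $E^x_*$.*

*(b) If normalized images $x,y$ have the same moments of order less than $n$, where $n\ge2$, then locally uniformly in $p$,*
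$$E^x-E^y=\sum_{a+b=n}(\mu^x_{ab}-\mu^y_{ab})N_{ab}(p)\,\omega^a\bar\omega^b+O(|\omega|^{n+1}).$$
*The same holds for $E_*$ with $N^*_{ab}$.*

By (1), the first three responses reveal $p$ and $|\omega|$. The angle of $\omega$ remains hidden, and pooling maximizes over it. For a fixed $\tau\in\{0,1\}$ and for $\eta\in\mathbb C$, define
$$G^x_\eta(p,t,\theta)=\operatorname{Re}\big(\bar\eta E^x(p,te^{i\theta})\big)+\tau E^x_*(p,te^{i\theta}),\qquad M^x_\eta(p,t)=\max_\theta G^x_\eta(p,t,\theta).$$

**Proposition 2.** *Let $x,y$ be normalized images and let $\mathcal U\subset(0,1)\times\mathbb C$ be open and nonempty. Suppose that for each $(r,\eta)\in\mathcal U$ there is a sequence $(p_i,t_i)\to(r,0)$ with $t_i>0$ and $M^x_\eta(p_i,t_i)=M^y_\eta(p_i,t_i)$. Then $y$ is a rotation of $x$.*

## Appendix A. Proof of Proposition 1

We begin with the radial profiles $\rho_m=f_m/f_0$. Every $f_m$ has a simple zero at $r=1$, so $\psi_0\asymp1-r$ and $\rho_m(1)=1$. For $W\in V_6$, the quotient $W/\psi_0$ extends analytically across $\partial D$.

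**Lemma 1.** *(a) For $m=1,2$, we have $\rho_m'>0$ on $(0,1)$ and $1-\rho_m\asymp(1-r)^2$. The map $\chi=\psi_1/\psi_0$ is a homeomorphism of $\bar D$ and an analytic diffeomorphism of $D$.*

*(b) The least eigenvalue of the matrix $(\rho_{|n-n'|}(r))_{n,n'=0}^2$ is at least $c(1-r)^2$, with $c>0$.*

*Proof.* (a) Put $\gamma_m=k_m^2-k_0^2$, so that $\gamma_1\approx8.90$ and $\gamma_2\approx20.59$. Bessel's equation gives
$$(rf_0^2\rho_m')'=rf_0^2\,(m^2/r^2-\gamma_m)\,\rho_m.\tag{2}$$
The function $rf_0^2\rho_m'$ vanishes at $0$ and $1$. Since $\gamma_m>m^2$, it first increases and then decreases, and it is comparable to $(1-r)^3$ near $1$. Together with $\rho_1'(0)>0$, this proves (a).

(b) Ashbaugh and Benguria [3] proved that $g=r\rho_1'/\rho_1$ is nonnegative and nonincreasing on $(0,1)$. Let $Z=rf_0^2\big(\rho_2(\rho_1^3)'-\rho_1^3\rho_2'\big)$. By (2),
$$Z'=r^{-1}f_0^2\rho_2\rho_1^3\,\big[6g^2-1-(3\gamma_1-\gamma_2)r^2\big].$$
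The bracket is strictly decreasing and $Z(0)=Z(1)=0$, so $Z>0$ on $(0,1)$. Hence $\rho_1^3/\rho_2$ increases to $1$, and $\rho_2\ge\rho_1^3$.

One eigenvalue of the matrix is $1-\rho_2$. The other two have sum $2+\rho_2\le3$ and product
$$1+\rho_2-2\rho_1^2\ \ge\ (1-\rho_1)(1+\rho_1-\rho_1^2)\ \ge\ 1-\rho_1 .$$
Now apply (a). ∎

*Proof of Proposition 1.* For $m\in\{0,1,2,*\}$, let $H_m=F_m/|w|^2$. Near $D\times\{0\}$,
$$H_m(v,w)=\sum_{a,b}\mu^x_{ab}\,w^a\bar w^b\,\partial^a\bar\partial^b\psi_m(v)=\psi_m(v)+O(|w|^2).$$
Define $p=\chi^{-1}(H_1/H_0)$, $s=H_0/\psi_0(p)$ and $\omega=\sqrt s\,w$. The map $(v,w)\mapsto(p,\omega)$ and its differential are the identity on $w=0$. Formula (1) holds with $E^x=H_2/s-\psi_2(p)$ and $E^x_*=H_*/s-\psi_*(p)$, and (a) follows from these definitions.

For (b), the relations $(H_0,H_1)=s(\psi_0(p),\psi_1(p))$ and $\Xi_p(p)=0$ give
$$E^x(p,\omega)=s^{-1}\int x(z)\,\Xi_p(v+wz)\,dz .$$
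We have $H^x-H^y=O(|w|^n)$. So at a given $(p,\omega)$, the values of $(v,w,s)$ for $x$ and for $y$ differ by $O(|\omega|^n)$. The function $\Xi_p$ vanishes to second order at $p$, and $v+wz-p=O(|\omega|)$. Exchanging the two values of $(v,w,s)$ therefore changes the right side by $O(|\omega|^{n+1})$. Expanding $\int(x-y)(z)\,\Xi_p(v+wz)\,dz$ in powers of $w,\bar w$ proves (b). The same argument applies to $E_*$. ∎

## Appendix B. Proof of Proposition 2

We need two lemmas. The first shows that different moments deform the response set in different ways. The second recovers the hidden angle from the shape of a curve.

For $r\in(0,1)$, the numbers $N_{ab}=N_{ab}(r)$ are real, as (3) below shows. Call $\ell=(\ell_{ab})_{a+b=n}$, $n\ge2$, a *moment vector* if $\ell_{ba}=\bar\ell_{ab}$. It is *nonradial* if $\ell_{ab}\ne0$ for some $a\ne b$. The *top index* of $\ell\neq0$ is the pair $(a,b)$ with $\ell_{ab}\ne0$ and $a-b$ largest. Put
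$$\Gamma_\ell(\theta)=\sum\ell_{ab}N_{ab}e^{i(a-b)\theta},\qquad\text{so that}\qquad\overline{\Gamma_\ell(\theta)}=\sum\ell_{ab}N_{ba}e^{i(a-b)\theta}.$$

### B.1 Nondegeneracy of the Fourier–Bessel Modes

**Lemma 2.** *Fix a nonradial moment vector $\ell$. For all but countably many $r\in(0,1)$, the following hold for all index pairs of order at least two.*

*(a) $N_{ab}\ne0$.*

*(b) $N_{ab}N_{b'a'}\ne N_{ba}N_{a'b'}$ whenever $a\ne b$ and $(a,b)\ne(a',b')$.*

*(c) $\Gamma_\ell'(\theta)\ne0$ for all $\theta$.*

*Proof.* We use Siegel's theorem that the six functions $J_0(k_mr),J_0'(k_mr)$, $m=0,1,2$, are algebraically independent over $\mathbb C(r)$ when the $k_m^2$ are distinct and nonzero [20], [19, Ch. 9]. (In Galois terms, each of the three Bessel equations has group $SL_2$ [14]. Their symmetric squares have different exponential factors $e^{\pm2ik_mr}$ at infinity, so the joint group is $SL_2^3$ by the Goursat–Kolchin–Ribet criterion [13, §1.8].)

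By the Bessel recurrences, the functions $q_m=f_m'/f_m$ are then algebraically independent over $\mathbb C(r)$. A nonzero rational expression in $r,q_0,q_1,q_2$ is thus a nonzero meromorphic function of $r$ and has countably many zeros. We may therefore treat the $q_m$ as indeterminates.

Put $\lambda_m=-k_m^2$ and $T_m=\partial^a\bar\partial^b\psi_m(r)/f_{|m|}(r)$ for $|m|\le2$. We have
$$\partial(fe^{im\phi})=\Big(f'+\frac mrf\Big)e^{i(m-1)\phi},\qquad\bar\partial(fe^{im\phi})=\Big(f'-\frac mrf\Big)e^{i(m+1)\phi},$$
and $f_m''=-f_m'/r+(m^2/r^2+\lambda_m)f_m$. Hence $T_m$ is a polynomial in $1/r,q_{|m|},\lambda_{|m|}$, homogeneous of degree $a+b$ for the weights $1,1,2$. Exchanging $a$ and $b$ exchanges $T_m$ and $T_{-m}$. Matching the value, radial derivative and angular derivative of $\psi_2$ at $r$ gives
$$\frac{N_{ab}}{f_2}=T_2-(1-c)T_0-\Big(\frac c2+1\Big)T_1-\Big(\frac c2-1\Big)T_{-1},\qquad c=\frac{q_2-q_0}{q_1-q_0}.\tag{3}$$
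With $T_m^\pm=(T_m\pm T_{-m})/2$, this reads $N_{ab}/f_2=X+Y$ and $N_{ba}/f_2=X-Y$, where
$$X=T_2^+-(1-c)T_0-cT_1^+,\qquad Y=T_2^--2T_1^-.$$

*Parts (a) and (b).* Let $n=a+b$ and $j=a-b$. Put $P_{2l,m}=\lambda_m^l$ and $P_{2l+1,m}=\lambda_m^lq_m$. The differentiation rules give, as polynomials in $1/r$,
$$T_m^+=P_{n,m}+O(r^{-1}),\qquad T_m^-=\frac{jm}rP_{n-1,m}+O(r^{-2}).$$
At $1/r=0$ we therefore have $(q_1-q_0)X=X_n$ and $rY=2jY_n$, where for $l\ge1$
$$\begin{aligned}
X_{2l}&=(\lambda_1^l-\lambda_2^l)q_0+(\lambda_2^l-\lambda_0^l)q_1+(\lambda_0^l-\lambda_1^l)q_2,&Y_{2l}&=\lambda_2^{l-1}q_2-\lambda_1^{l-1}q_1,\\
X_{2l+1}&=(\lambda_2^l-\lambda_1^l)q_1q_2+(\lambda_0^l-\lambda_2^l)q_0q_2+(\lambda_1^l-\lambda_0^l)q_0q_1,&Y_{2l+1}&=\lambda_2^l-\lambda_1^l .
\end{aligned}$$
Since $X_n\ne0$, (a) follows.

Claim (b) says that the two index pairs have different ratios $Y/X$. The rational function $jY_n/X_n$ vanishes exactly when $j=0$, so it suffices to show that for $j\ne0$ it determines $(n,j)$. Its degree of homogeneity, $0$ or $-2$, gives the parity of $n$.

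If $n=2l$, the fraction is reduced, because only the denominator involves $q_0$. Its numerator determines $(\lambda_2/\lambda_1)^{l-1}$ and hence $l$. If $n=2l+1$, its denominator determines
$$\frac{\lambda_2^l-\lambda_1^l}{\lambda_1^l-\lambda_0^l}=\frac{\big((k_2/k_1)^{2l}-1\big)/l}{\big(1-(k_0/k_1)^{2l}\big)/l},$$
which is strictly increasing in $l$. In both cases we recover $n$, and then $j$.

*Part (c).* Let $(a,b)$ be the top index of $\ell$ and $J=a-b$. If $J=1$, the claim follows from $N_{ab}^2\ne N_{ba}^2$, a case of (b).

Let $J\ge2$. A zero of $\Gamma_\ell'$ gives a common root $\zeta=e^{i\theta}$ of
$$\Pi(\zeta)=\sum(a-b)\ell_{ab}\frac{N_{ab}}{f_2}\zeta^{J+a-b},\qquad\tilde\Pi(\zeta)=\sum(a-b)\ell_{ab}\frac{N_{ba}}{f_2}\zeta^{J+a-b}.$$
It suffices to show that their resultant, as forms of degree $2J$, is a nonzero rational expression.

Substitute $(q_0,q_1,q_2)=(0,1/r,-2/r)$, so that $c=-2$, and let $r\to0$. Each factor $\partial\bar\partial$ contributes $\lambda_{|m|}$, so $T_m=O(r^{-|a-b|})$. By homogeneity, the coefficient of $r^{-|a-b|}$ is $\lambda_{|m|}^{\min(a,b)}$ times the one obtained by applying the remaining derivatives to the harmonic functions $1,z,\bar z,\bar z^{-2}$ in place of $\psi_0,\psi_1,\psi_{-1},\psi_2$.

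The operator $\partial^J$ annihilates all four of these functions, and $\bar\partial^J$ annihilates all but the last. By (3), $r^J\Pi$ tends to a nonzero constant and $r^J\tilde\Pi$ tends to a nonzero multiple of $\zeta^{2J}$. These limits have nonzero resultant. ∎

**Lemma 3.** *Let $r$ satisfy Lemma 2(a),(b), and let $\ell$ be nonradial.*

*(a) There is $d\ge1$ such that $\ell_{ab}=0$ unless $d\mid a-b$, and such that, for all but finitely many $\theta$ modulo $2\pi$, the equality $\Gamma_\ell(\theta')=\Gamma_\ell(\theta)$ forces $\theta'-\theta\in\frac{2\pi}d\mathbb Z$.*

*(b) If $\ell'$ is a moment vector of the same order and the curves $\Gamma_\ell,\Gamma_{\ell'}$ share infinitely many points, then $\ell'_{ab}=e^{i(a-b)\beta}\ell_{ab}$ for some real $\beta$.*

*Proof.* Write $(\Gamma_\ell,\overline{\Gamma_\ell})$ as a pair $\gamma_\ell(\zeta)$ of Laurent polynomials in $\zeta=e^{i\theta}$. It maps $\mathbb P^1$ onto an irreducible rational curve $C\subset\mathbb P^2$. Let $(a,b)$ be the top index. Only $\zeta=\infty$ and $\zeta=0$ map to the line at infinity. Their images $[N_{ab}:N_{ba}:0]$ and $[N_{ba}:N_{ab}:0]$ are distinct by Lemma 2(b).

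Factor $\gamma_\ell=\pi\circ R$ through the normalization $\pi:\mathbb P^1\to C$, choosing the coordinate so that $R(0)=0$ and $R(\infty)=\infty$. The rational function $R$ has no other zeros or poles, so we may take $R=\zeta^d$. Since $\pi$ is injective off a finite set and all $N_{ab}$ are nonzero, (a) follows.

In (b), $\gamma_{\ell'}$ parametrizes the same curve and so has the same points at infinity. By Lemma 2(b), $\ell'$ has the same top index. Hence $\gamma_{\ell'}(\zeta)=\pi((\kappa\zeta)^{d'})$ for some $\kappa\neq0$ and $d'\ge1$. Comparing pole orders at infinity gives $d'=d$. Thus $\ell'_{ab}=\kappa^{a-b}\ell_{ab}$ for all indices, and the relation $\ell'_{ba}=\bar\ell'_{ab}$ forces $|\kappa|=1$. ∎

### B.2 Recovery of the Moments

*Proof of Proposition 2.* Let $n_0\le\infty$ be the first order at which the moments of $x$ or $y$ are nonradial. If $n_0<\infty$, we may assume that this happens for $x$. Choose $r$ and an open disk $\mathcal O$ with $\{r\}\times\mathcal O\subset\mathcal U$, such that Lemma 2 holds at $r$. Part (c) is required only if $n_0<\infty$, for the moments of $x$ of order $n_0$.

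Define $\Gamma^*_\ell$ like $\Gamma_\ell$, using $N^*_{ab}$, and put $g_\ell(\eta,\theta)=\operatorname{Re}(\bar\eta\Gamma_\ell(\theta))+\tau\Gamma^*_\ell(\theta)$. Suppose two normalized images $x',y'$ have equal moments below order $n$ and moment difference $\ell$ at order $n$. Proposition 1(b) gives
$$t^{-n}\big(G^{x'}_\eta-G^{y'}_\eta\big)(p,t,\theta)\to g_\ell(\eta,\theta)\quad\text{uniformly in }\theta,\text{ as }(p,t)\to(r,0).\tag{4}$$

*Step 1: orders below $n_0$.* Suppose the moments of $x$ and $y$ first differ at an order $n<n_0$. Then $n=2a$, only $\mu_{aa}$ differs, and the limit in (4) does not depend on $\theta$. Equality of the maxima makes this limit zero for all $\eta\in\mathcal O$, contradicting $N_{aa}\ne0$. This settles the case $n_0=\infty$, so assume $n_0<\infty$.

*Step 2: order $n_0$.* Let $x^\circ$ be the rotational average of $x$. It has the same moments as $x$ and $y$ below order $n_0$, and $G^{x^\circ}_\eta$ does not depend on $\theta$. Let $\ell,\ell'$ be the moments of order $n_0$ of $x-x^\circ$ and $y-x^\circ$.

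For each $\eta\in\mathcal O$, choose maximizers of $G^x_\eta(p_i,t_i,\cdot)$ and $G^y_\eta(p_i,t_i,\cdot)$. Pass to a subsequence along which they converge, to $\theta_x(\eta)$ and $\theta_y(\eta)$. By (4), these limits maximize $g_\ell(\eta,\cdot)$ and $g_{\ell'}(\eta,\cdot)$, and the two maxima are equal.

This common maximum is convex in $\eta$, hence differentiable a.e. Computing its gradient in two ways gives
$$\Gamma_\ell(\theta_x(\eta))=\Gamma_{\ell'}(\theta_y(\eta))\quad\text{for a.e. }\eta\in\mathcal O.\tag{5}$$
Maximality also gives
$$\partial_\theta g_\ell(\eta,\theta_x(\eta))=0.\tag{6}$$
Since $\Gamma_\ell'$ never vanishes, (6) confines each level set of $\theta_x$ to a line. By (5), the two curves therefore share infinitely many points. By Lemma 3(b), we can rotate $y$ so that $\ell'=\ell$. A rotation leaves $M^y_\eta$ unchanged and shifts $\theta_y$ by a constant.

*Step 3: higher orders.* By (5) and Lemma 3(a), $\theta_y-\theta_x\in\frac{2\pi}d\mathbb Z$ for a.e. $\eta$. One of these $d$ angles occurs on a set $\mathcal O'$ that is not null. Rotating $y$ by that angle preserves its moments up to order $n_0$ and makes $\theta_y=\theta_x$ on $\mathcal O'$.

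Suppose the moments now first differ at order $n>n_0$, with difference $\delta$. Because the maxima agree, $G^x_\eta-G^y_\eta$ is nonnegative at maximizers of $G^x_\eta$ and nonpositive at maximizers of $G^y_\eta$. Hence (4) yields
$$g_\delta(\eta,\theta_x(\eta))=0\qquad(\eta\in\mathcal O').\tag{7}$$
For a given value $\theta$ of $\theta_x$, equations (6) and (7) form a real linear system for $\eta$, with determinant $\operatorname{Im}\big(\overline{\Gamma_\ell'(\theta)}\,\Gamma_\delta(\theta)\big)$. If $(a,b)$ and $(a',b')$ are the top indices of $\ell$ and $\delta$, the highest Fourier coefficient of this determinant is
$$\tfrac12(a-b)\,\ell_{ab}\,\delta_{a'b'}\,\big(N_{ba}N_{a'b'}-N_{ab}N_{b'a'}\big).$$
It is nonzero by Lemma 2(b), so the determinant has finitely many zeros.

Away from these zeros, $\eta$ is a smooth function of $\theta$. At each zero, (6) confines $\eta$ to a line. Thus $\mathcal O'$ lies in finitely many smooth curves and is null, a contradiction. All moments of $x$ and the rotated $y$ therefore agree. ∎

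## Appendix C. Proof of Theorem 1

### C.1 Sufficient Part

We first construct filters whose maximal response occurs at coarse scales. For small $r\ge0$ and small $\eta\in\mathbb C$, put
$$Q=-\Xi^*_r-\operatorname{Re}(\bar\eta\,\Xi_r),\qquad W_\varepsilon=\varepsilon\psi_0-Q\in V_6 .$$

**Lemma 4.** *There is $r_0>0$ such that the following hold for $r,|\eta|<r_0$ and every normalized $x\in\mathcal X$.*

*(a) There is $c_x>0$ with $h_x(W_\varepsilon)\ge c_x\varepsilon^2$ for all small $\varepsilon>0$.*

*(b) For each $c>0$, the poses with $\langle x_{v,w},W_\varepsilon\rangle\ge c\varepsilon^2$ tend uniformly to $(r,0)$ as $\varepsilon\to0$.*

*Proof.* For $r=\eta=0$ we have $Q(\xi)=J_0(k_0|\xi|)-J_0(k_*|\xi|)$. The function $J_0$ strictly decreases on $[0,k_0]$ and is nonpositive on $[k_0,k_*]$. Hence $Q/\psi_0>0$ on $\bar D\setminus\{0\}$. Its Hessian at $0$ is positive definite, since $k_*>k_0$.

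In general, $Q/\psi_0$ depends continuously on $(r,\eta)$ in $C^2(\bar D)$ and vanishes with its gradient at $r$. So for some $r_0<1/2$,
$$Q(\xi)\asymp|\xi-r|^2\psi_0(\xi).$$
The response at the pose $(r,w)$ is at least $|w|^2(c_1\varepsilon-C|w|^2)$ for small $w$. Taking $|w|^2$ to be a small multiple of $\varepsilon$ proves (a).

For (b), the positive part of $W_\varepsilon$ is supported in $B(r,C\sqrt\varepsilon)$ and has integral $O(\varepsilon^2)$. Thus $x_{v,w}\ge c_2$ on a subset of that ball of positive measure, with $c_2>0$ independent of $\varepsilon$. By (A1), there is $z\in\operatorname{supp}x$ such that
$$|v+wz-r|\le C\sqrt\varepsilon,\qquad\int_{B(z,\delta)}x\ge c'\delta^2\quad(\delta\le1).$$
Taking $\delta=\min(1,1/(4|w|))$ gives $\int_Dx_{v,w}\ge c'\min(|w|^2,1/16)$.

On the other hand, the response is positive, so $\int x_{v,w}Q\le C\varepsilon$. Since $Q>0$ a.e. in $D$ and $x$ is bounded, $\int_Dx_{v,w}\to0$. Hence $w\to0$, and then $v\to r$. ∎

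*Proof of Theorem 1(a).* Normalize $x$ and $y$, and fix $0<r<r_0$ and $|\eta|<r_0$. The compact sets $S_6(x)$ and $S_6(y)$ have the same convex hull. The linear functional given by $W_\varepsilon$ attains its maximum at an extreme point of this hull, and that point belongs to both sets.

The point is a limit of responses of $x$. By Lemma 4, their poses lie near $(r,0)$ when $\varepsilon$ is small. Their $w$-coordinates stay away from $0$, because $F=O(|w|^2)$. So the point is itself a response of $x$ at such a pose, and likewise of $y$. By (1), its first three coordinates give the same pair $(p,|\omega|)=(p_\varepsilon,t_\varepsilon)$ for both images, and $(p_\varepsilon,t_\varepsilon)\to(r,0)$.

Take $\tau=1$. The response of $x$ to $W_\varepsilon$ at coordinates $(p,te^{i\theta})$ is $t^2\big(W_\varepsilon(p)+G^x_\eta(p,t,\theta)\big)$. Maximality therefore gives
$$h_x(W_\varepsilon)=t_\varepsilon^2\big(W_\varepsilon(p_\varepsilon)+M^x_\eta(p_\varepsilon,t_\varepsilon)\big),$$
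and the same identity holds for $y$. Thus $M^x_\eta=M^y_\eta$ at $(p_\varepsilon,t_\varepsilon)$, and Proposition 2 applies. ∎

### C.2 Necessary Part

*Proof of Theorem 1(b).* The constants below depend only on $U$. Take $A$ so large that $\operatorname{dist}(\Sigma,U)\ge c$. Say that a pose *sees* $U$ if $v+wU$ meets $D$.

Fix $W\in V_5$. Let $M$ be the maximum of $W/\psi_0$ on $\partial D$, attained at $\xi_0$, and now put $Q=M\psi_0-W$. On $\partial D$, the quotient $Q/\psi_0$ is a nonnegative trigonometric polynomial of degree at most two. Let $\nu$ be its mean. By the Fejér–Riesz theorem it equals $|\sum_{n=0}^2g_ne^{in\phi}|^2$, with $\sum|g_n|^2=\nu$. Therefore
$$(Q/\psi_0)(re^{i\phi})=\sum_{n,n'}g_n\bar g_{n'}e^{i(n-n')\phi}\rho_{|n-n'|}(r).$$
This function vanishes with its gradient at $\xi_0$, since $\rho_m'(1)=0$. With Lemma 1(b), we obtain
$$c\nu(1-|\xi|)^2\le(Q/\psi_0)(\xi)\le C\nu|\xi-\xi_0|^2.\tag{8}$$
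If $M\le0$, then $W\le0$ and $h_x(W)=0$ for every $u$. Assume $M>0$, and put $\varrho=\min(1,\sqrt{M/\nu})$, with $\varrho=1$ if $\nu=0$.

*Poses that see $U$.* Let $\delta=\min(1,|w|)$. The convex set $\Omega'=(v+w\Omega)\cap D$ contains a disk of radius $c\delta$, so $d=\sup_{\Omega'}(1-|\xi|)\ge c\delta$. By concavity, $1-|\xi|\ge d/2$ on a half-size homothetic copy of $\Omega'$ inside $\Omega'$. Hence
$$\int x_{v,w}\,\psi_0\,(1-|\xi|)^2\ge c\delta^2d^3 .$$
Also $\int_Dx_{v,w}\le C\delta^2$. Indeed, $\int x\le3$, and for $|w|\ge C$ the set $v+w\Sigma$ misses $D$. Consequently $F_0\le C\delta^2d$, and so $F_0^{5/3}\le C\delta^2d^3$. By (8),
$$\langle x_{v,w},W\rangle\le MF_0-c\nu F_0^{5/3}\le CM\varrho^3.\tag{9}$$
The last step holds because $F_0\le C$, and because the middle expression is positive only if $c\nu F_0^{2/3}<M$.

*A pose that sees only the bright pixel.* Take $v=(1-c_0\varrho)\xi_0$, with $c_0$ a small constant. Choose $w$ so that the diagonal of $v+w\Omega$ points from $v$ toward $\xi_0$. Then $\Omega'=(v+w\Omega)\cap D$ lies within distance $c_0\varrho$ of $\xi_0$, so $W\ge M\psi_0/2$ on $\Omega'$ by (8). Moreover $\int_{\Omega'}\psi_0\ge c\varrho^3$. For large $|w|$ we have $\Omega'\subset v+w\Sigma$. This pose does not see $U$, and its response is at least $cAM\varrho^3$.

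For large $A$, uniformly in $W$, this exceeds the bound (9). So $h_x(W)$ is a supremum over poses that do not see $U$, and it does not depend on $u$.

Finally, distinct $u$ give inequivalent framed images. An orientation-preserving similarity that preserves $\Omega$ and its bright corner is the identity. ∎

## Appendix D. Proof of Theorem 2

For framed images, three modes suffice to recognize coarse scales.

**Lemma 5.** *Let $x\in\mathcal P$ and $p\in D$. If $0<F_0\to0$ and $F_1/F_0\to\chi(p)$ along a sequence of poses, then these poses tend to $(p,0)$.*

*Proof.* Let $\Omega$ be the frame and $\Omega_i=(v_i+w_i\Omega)\cap D$. The ratio $F_1/F_0$ is a weighted average of $\chi$ over $\Omega_i$. Since $F_0\to0$, the area of $\Omega_i$ tends to $0$.

Suppose $|w_i|\ge c>0$ along a subsequence. A disk of fixed radius centered in $v_i+w_i\Omega$ then meets this set in an area bounded below. Hence $\Omega_i$ eventually misses every compact subset of $D$. Being convex, it shrinks to a point of $\partial D$ along a further subsequence. This gives $|F_1/F_0|\to1$, a contradiction.

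Thus $w_i\to0$. Every limit point $v$ of the bounded sequence $v_i$ lies in $\bar D$ and satisfies $\chi(v)=\chi(p)$, so $v=p$. ∎

*Proof of Theorem 2.* Let $x,y\in\mathcal P$ be normalized, with $S_4(x)=S_4(y)$. Fix $p\in D$. By Lemma 5 and (1), for small $t>0$ the fiber of $S_4(x)$ over $t^2(\psi_0(p),\psi_1(p))$ is exactly
$$\big\{t^2\operatorname{Re}\big(\psi_2(p)+E^x(p,te^{i\theta})\big):\theta\in\mathbb R\big\},$$
and likewise for $y$. Comparing largest elements gives $M^x_1(p,t)=M^y_1(p,t)$, with $\tau=0$.

By Proposition 1(a), $M_1(e^{i\gamma}r,t)=M_{e^{-2i\gamma}}(r,t)$. Also $M_\eta$ is positively homogeneous in $\eta$. So the hypothesis of Proposition 2 holds for all $r\in(0,1)$ and $\eta\ne0$, and $x\sim y$. The case $K>4$ follows by projection.

For $K\le3$, let $x^\dagger(z)=x(\bar z)$. Its response $(F_0,F_1)$ at $(\bar v,\bar w)$ is the complex conjugate of the response of $x$ at $(v,w)$. The set $S_3(x)$ is invariant under all rotations of $F_1$, so $S_3(x^\dagger)=S_3(x)$. If $x$ is the indicator of a scalene triangle, then $x^\dagger\not\sim x$. ∎

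## Appendix E. Proof of Theorem 3

A second convolution recovers relative positions, which reduces the theorem to the following lemma. Write $\hat x(\zeta)=\int x(z)e^{iz\cdot\zeta}dz$, where the dot is the Euclidean inner product.

**Lemma 6.** *Let $x,y$ be normalized images. Suppose that along a sequence of parameters $t,t'>0$, $e\in\mathbb C$, $\beta\in\mathbb R$ with $t,t',e\to0$, we have*
$$t^2\,\hat x(k_mt\zeta)=t'^2\exp(ik_m\,e\cdot\zeta)\ \hat y\big(k_mt'\exp(i\beta)\zeta\big)\qquad(|\zeta|=1,\ m=0,1).\tag{10}$$
*Then $y$ is a rotation of $x$.*

*Proof.* After passing to a subsequence and rotating $y$, we may assume $\beta\to0$. By (10), $t'/t\to1$. Near the origin, write $\log\hat x(se^{i\phi})=\sum_jA^x_j(s)e^{ij\phi}$. Each $A^x_j$ is analytic and $O(s^2)$. Taking logarithms in (10) gives
$$A^x_j(k_mt)-e^{ij\beta}A^y_j(k_mt')=\begin{cases}2\log(t'/t),&j=0,\\k_mc_j,&|j|=1,\\0,&|j|\ge2,\end{cases}\tag{11}$$
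where $c_{\pm1}$ do not depend on $m$.

For $j=0$, this gives $(A^x_0-A^y_0)(k_mt)=(2+o(1))\log(t'/t)$ for both values of $m$. A nonzero leading term of degree $n\ge2$ in $A^x_0-A^y_0$ would force $k_0^n=k_1^n$. So $A^x_0=A^y_0$, and eventually $t'=t$.

We will use the following fact: a meromorphic germ $g$ with $g(k_0t)=g(k_1t)$ along a sequence $t\to0$ is constant. This follows by comparing Laurent coefficients.

Suppose $A^y_j\not\equiv0$ for some $|j|\ge2$. By (11), $A^x_j/A^y_j$ is constant and equal to $e^{ij\beta}$, so eventually $\beta=0$. Then $A^x_j=A^y_j$ for all $|j|\ge2$. For $|j|=1$, the germ $(A^x_j-A^y_j)(s)/s$ is constant, hence zero. Thus $x=y$.

Otherwise $A^x_j\equiv A^y_j\equiv0$ for all $|j|\ge2$. We show that both images are then radial, which finishes the proof because $A^x_0=A^y_0$. Treat $\bar\zeta$ as an independent variable $\zeta'$. Then $\hat x$ becomes an entire function with $|\hat x(\zeta,\zeta')|\le \exp(R(|\zeta|+|\zeta'|))$, and near $0$,
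$$\log\hat x=A(s)+B(s)\zeta+\tilde B(s)\zeta',\qquad s=\zeta\zeta',\quad B(0)=\tilde B(0)=0 .$$
For small $s$, the function $g_s(\zeta)=\hat x(\zeta,s/\zeta)$ therefore satisfies
$$g_s'/g_s=B(s)-s\tilde B(s)\zeta^{-2}$$
on an annulus, and hence on $\mathbb C\setminus\{0\}$. Evaluating at $\zeta=1,2$ extends $B$ and $\tilde B$ meromorphically to $\mathbb C$, and the identity persists.

Outside a discrete set of $s$, the function $g_s$ is thus a nonzero multiple of $\exp(B(s)\zeta+s\tilde B(s)/\zeta)$. The growth bound gives $|B(s)|\le R$, so $B\equiv0$ by Liouville's theorem. By symmetry $\tilde B\equiv0$. The same argument applies to $y$. ∎

*Proof of Theorem 3.* For $K\le2$, all filters are invariant under complex conjugation of the argument. By induction, every feature of the mirror image $x^\dagger$ at $(\bar v,\bar w)$ equals that of $x$ at $(v,w)$. A scalene triangle shows that completeness fails.

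Now let $K\ge3$ and $x,y\in\mathcal P$, or let $K\ge6$ and $x,y\in\mathcal X$. Assume that $x,y$ are normalized and have the same outputs.

*Step 1: computable functionals.* For $m=0,1$, let $\kappa_m$ be the convolution of $\psi_m$, dilated to the radius of layer $2$, with the dilates of $\psi_0$ belonging to layers $3,\dots,L$. Linear combinations of first-layer features approximate any continuous function of $F$ on compact sets [15]. Large biases make all later ReLUs act as the identity, at the cost of an additive constant. Hence, for every continuous $\varphi:\mathbb R^K\to\mathbb R\times\mathbb C$, the number
$$\sup_{v,w}\int\varphi(F^x(\xi,w))\cdot(\kappa_0,\kappa_1)(v-\xi)\,d\xi\tag{12}$$
is the same for $x$ and $y$.

By the layer-cake formula, convolutions of dilates of $\psi_0$ are radial and nonincreasing, with a strict maximum at $0$. This applies to $\kappa_0$.

Moreover, $\kappa_1/\kappa_0$ is injective near $0$. For $L=2$ this is Lemma 1. For $L>2$, both kernels are $C^1$, and rotational equivariance gives $\kappa_1(\xi)=c\xi+o(|\xi|)$. The constant $c$ is a positive multiple of $-\int f_1(r/R_2)\,\kappa'(r)\,r\,dr$, where $R_2$ is the radius of layer $2$ and $\kappa$ is the combined radial kernel of the later layers. So $c>0$.

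*Step 2: a coarse-scale window.* For each $\delta>0$ there is an open set $O\subset\mathbb R^K$ with the following properties: $0\notin\bar O$, the range of $F^x$ meets $O$, and every pose at which $F^x$ or $F^y$ lies in $O$ has $|v|,|w|<\delta$.

On $\mathcal P$, take $O=\{\varepsilon/2<F_0<\varepsilon,\ |F_1|<\varepsilon F_0\}$ with $\varepsilon$ small, and use Lemma 5 and (1). On $\mathcal X$, take the half-space where the response to $W_\varepsilon$, with $r=\eta=0$, exceeds $c_x\varepsilon^2/2$, and use Lemma 4.

*Step 3: matching two feature maps.* Let $\Lambda^x_{v,w}=(\Lambda_0,\Lambda_1)$ be the push-forward of the vector measure $(\kappa_0,\kappa_1)(v-\xi)\,d\xi$ under $F^x(\cdot,w)$, restricted to $O$. It depends weak-$*$ continuously on the pose. It vanishes outside a compact set of poses, since $F=O(|w|^2)$ and $0\notin\bar O$. So these measures form a weak-$*$ compact set.

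By (12), the sets for $x$ and $y$ have the same closed convex hull. Fix a strictly positive $\varphi_0\in C_0(O)$. The functional $\int\varphi_0\,d\Lambda_0$ attains its positive maximum at an extreme point of this hull. By Milman's converse to the Krein–Milman theorem, that point belongs to both sets:
$$\Lambda^x_{v,w}=\Lambda^y_{v',w'}\ne0 .$$
Here $|w|,|w'|<\delta$. The point $v$ maximizes the convolution of $\kappa_0$ with a nonzero nonnegative function supported in $\bar B(0,\delta)$, and so does $v'$. Hence $v,v'\to0$ as $\delta\to0$.

For small $\delta$, the maps $F^x(\cdot,w)$ and $F^y(\cdot,w')$ are injective on $B(0,\delta)$, because $F_1/F_0$ is $C^1$-close to $\chi$. The density $d\Lambda_1/d\Lambda_0$ therefore equals $(\kappa_1/\kappa_0)(v-\xi)$ at $F^x(\xi,w)$. It also equals $(\kappa_1/\kappa_0)(v'-\xi')$ at $F^y(\xi',w')$. Since $\kappa_1/\kappa_0$ is injective near $0$, we get
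$$F^x(\xi,w)=F^y(\xi+v'-v,\,w')\tag{13}$$
for $\xi$ in a subset of $B(0,\delta)$ of positive measure.

*Step 4: conclusion.* At these poses both supports are mapped into $D$. In the components $m=0,1$ of (13), we may thus replace $\psi_m$ by its analytic extension to the plane. That extension is a nonzero multiple of $\int_{|\zeta|=1}\exp(ik_m\,\xi\cdot\zeta)\,\zeta^m\,|d\zeta|$. By analyticity, the resulting identity holds for all $\xi\in\mathbb C$.

Uniqueness of Fourier transforms of measures now gives
$$|w|^2\,\hat x(k_m\bar w\zeta)=|w'|^2\exp\big(ik_m(v'-v)\cdot\zeta\big)\,\hat y(k_m\bar w'\zeta)\qquad(|\zeta|=1,\ m=0,1).$$
Replacing $\zeta$ by $\zeta w/|w|$ turns this into (10). Letting $\delta\to0$ and applying Lemma 6 yields $x\sim y$. ∎
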